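# On the Existence of Optimal Stationary Policies for POMDP with Constant Optimal Average Cost

Claude

*Autonomous unpublished manuscript*

We consider partially observable Markov decision processes (POMDP) with finitely many states and controls and a Borel observation space. Yu and Bertsekas showed that a constant optimal average cost can be approached by finite-history controllers. We prove that it is attained by a stationary policy: for every initial belief, some randomized rule that depends only on the current belief is exactly optimal. The same holds simultaneously for almost all initial beliefs, with respect to any prescribed distribution. No solution of an optimality equation or inequality is assumed, and randomization cannot be avoided in general. The result follows from an existence theorem for Markov decision processes with a Borel state space, finitely many controls and bounded costs, whose optimal finite-horizon average costs converge uniformly to a constant. That theorem requires neither continuity nor recurrence.

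*Key words:* partially observable Markov decision processes; average cost criterion; stationary policies; invariant measures

*MSC subject classification:* Primary: 90C40, 93E20; secondary: 60J05

## 1. Introduction.

**1.1. Average cost POMDP.** Let the state space $\mathcal S$ and the control space $\mathcal U$ be finite, and let the observation space $\mathcal Y$ be a Borel space. At time $t$ the controller chooses $U_t$, possibly at random, knowing only the earlier controls and observations. It incurs the cost $g(S_t,U_t)$, and $(S_{t+1},Y_{t+1})$ is drawn from a law that depends on $(S_t,U_t)$.

Let $J_k^\pi(\xi)$ be the expected $k$-stage cost of a policy $\pi$ when $S_0$ has distribution $\xi$. Put

$$J_k^*=\inf_\pi J_k^\pi,\qquad J_-^*=\inf_\pi\liminf_{k\to\infty}\frac{J_k^\pi}{k},\qquad J_+^*=\inf_\pi\limsup_{k\to\infty}\frac{J_k^\pi}{k}.$$

We call $\pi$ *optimal at $\xi$* if $J_k^\pi(\xi)/k\to J_-^*(\xi)$. Such a policy is optimal for both criteria.

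The *belief* $\xi_t$, the conditional law of $S_t$ given the history, is the state of an equivalent Markov decision process (MDP) on the simplex $\mathcal P(\mathcal S)$; see [1, Chapter 10]. Let $M_{u,y}(s,s')$ be the density of $(S_{t+1},Y_{t+1})$ given $(s,u)$, relative to a common dominating measure $\omega$ on $\mathcal Y$. The cost and the transition operator of this MDP are

$$c(\xi,u)=\sum_s\xi(s)g(s,u),\qquad Ph(\xi,u)=\int h\!\left(\frac{\xi M_{u,y}}{\|\xi M_{u,y}\|_1}\right)\|\xi M_{u,y}\|_1\,\omega(dy).\tag{1}$$

The integrand is taken to be zero where $\xi M_{u,y}=0$. By dominated convergence, $Ph$ is continuous whenever $h$ is.

**1.2. Stationary policies.** A *stationary policy* draws $U_t$ from a distribution $\varphi(\cdot\mid\xi_t)$. It has no clock and no memory other than the belief. Unless stated otherwise, $\varphi$ is Borel measurable. Whether an optimal policy of this form exists is a basic question about average cost POMDP.

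The usual approach is to bound the differences of discounted optimal costs and derive an average cost optimality equation or inequality. For POMDP this has been done under reachability, positivity, coupling or contraction conditions by Platzman [17], Fernández-Gaucherand et al. [8], Borkar [2], Hsu et al. [11], Demirci et al. [6], and recently in [5]. For general MDP, see Schäl [19] and Feinberg et al. [7]. This approach yields a constant optimal cost together with a *deterministic* optimal stationary policy. It cannot cover every POMDP with constant optimal cost, because an example of Platzman has no such policy (Example 3.1).

A second approach minimizes the cost over invariant probability measures (Kurano [14], Borkar [3], Yu [23]). The resulting policy is optimal when started from the minimizing measure. Other initial conditions require additional recurrence assumptions. In Platzman's example the minimizing measures are carried by the vertices of the simplex, which cannot be reached from its interior.

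Without structural conditions, the available results concern near optimality. Finite POMDP satisfy $J_-^*=J_+^*$ (Rosenberg et al. [18]). They have near-optimal policies that are deterministic (Venel and Ziliotto [21]) and use finite memory (Chatterjee et al. [4]). They may have no optimal policy at all [20, Example 3.5].

Yu and Bertsekas [24] took constancy of $J_-^*$ as their only hypothesis. They obtained near-optimal finite-history controllers that do not depend on the initial distribution, and they proposed studying the case in which the optimality equation has no bounded solution. Their controllers can be run one after another, with increasing accuracy, to obtain an optimal policy. That policy needs a clock to decide when the accuracy should increase.

**1.3. Scope of the paper.** We show that the clock is unnecessary. If $J_-^*$ or $J_+^*$ is constant, then for every distribution of the initial belief there is a randomized stationary policy that is optimal at almost every initial belief. In particular there is one for each given belief. When the filter is started from a fixed interior point, we obtain a time-homogeneous controller that is optimal for every true initial distribution.

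If $\mathcal Y$ is finite or countable, a single function of the true belief is optimal at all beliefs. We do not prove that this last function can be chosen measurable.

The proof works for an MDP with a Borel state space, finite controls and bounded costs, provided that $J_k^*/k$ converges uniformly to a constant. To our knowledge this is new even for countable state spaces. Two constructions replace the clock. One lets a slowly growing function of the state select the accuracy. The other combines invariant measures of increasing accuracy, at a pace that keeps the cost small at all intermediate times.

The results are proved in §2. The examples of §3 show their limits, and §4 lists open questions.

## 2. Main results.

Consider an MDP with Borel state space $X$, finite control space $\mathcal U$, Borel transition kernel $P$ and bounded Borel cost $c$. Write

$$\Delta h(x,u)=Ph(x,u)-h(x),\qquad Th(x)=\min_u\,[c(x,u)+Ph(x,u)],$$

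so that $J_k^*=T^k0$. Until Corollary 2.1 we assume that one of the following holds for some constant $\lambda$.

**(U)** $J_k^*/k\to\lambda$ uniformly on $X$.

**(C)** $X$ is a compact metric space, $c$ is continuous, $Ph$ is continuous for continuous $h$, and $J_-^*\le\lambda\le J_+^*$ on $X$.

The inequalities in (C) hold if either $J_-^*$ or $J_+^*$ is identically $\lambda$.

After four lemmas we treat two special cases (Propositions 2.1 and 2.2), and then the general case (Theorem 2.1). The first lemma gives approximate solutions of the optimality equation, with no bound on their size. Its use of minima and maxima of iterates is a familiar device; compare [10].

LEMMA 2.1. *For every $\epsilon>0$ there are bounded Borel functions $h^+,h^-\ge0$ such that*

$$Th^+\le h^++\lambda+\epsilon,\qquad Th^-\ge h^-+\lambda-\epsilon.$$

PROOF. Constants may be added to $h^\pm$, so we ignore nonnegativity. There is a $k$ such that

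$$\min_{1\le i\le k}[J_i^*-i(\lambda+\epsilon)]\le0\quad\text{on }X.$$

This is clear under (U). Under (C), the open sets $\{J_i^*<i(\lambda+\epsilon)\}$ cover $X$, and we take a finite subcover. By monotonicity of $T$, the function $h^+=\min_{0\le i<k}[J_i^*-i(\lambda+\epsilon)]$ satisfies the first inequality.

Under (U), the second inequality follows in the same way, with $h^-=\max_{0\le i<k}[J_i^*-i(\lambda-\epsilon)]$ and $k$ large.

Under (C), let $w_0=0$ and $w_{n+1}=\max\{0,Tw_n-\lambda+\epsilon\}$. These functions are continuous and increase to a limit $w$ with $w\ge Tw-\lambda+\epsilon$. If $w(x)$ were finite, a minimizing selector in $Tw$ would have $k$-stage cost at most $w(x)+k(\lambda-\epsilon)$. This contradicts $J_+^*(x)\ge\lambda$, so $w\equiv\infty$. By compactness some $w_n$ is positive everywhere, and then

$$w_n=Tw_{n-1}-\lambda+\epsilon\le Tw_n-\lambda+\epsilon.$$

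Take $h^-=w_n$. $\square$

Through the proof of Theorem 2.1 we normalize the cost so that $\lambda=0$ and $|c|\le1$. Write

$$A_N(f)=\frac1N\sum_{t<N}f(X_t,U_t).$$

We use the martingale strong law: if martingale differences $\zeta_t$ satisfy $\sum_{t\ge1} E\zeta_t^2/t^2<\infty$, their averages tend to zero almost surely (a.s.). It gives $A_N(\Delta h)\to0$ a.s. for every bounded $h$ and every policy. Since $c+\Delta h^-\ge-\epsilon$, it follows that

$$\liminf_N A_N(c)\ge0\quad\text{a.s. under every policy.}\tag{2}$$

For a stationary policy $\varphi$, let

$$G(\varphi)=\{x:\ A_N(c)\to0\ \ \mathbb P_x^\varphi\text{-a.s.}\}.$$

This set is Borel, and $\varphi$ is optimal at each of its points. By the Markov property, the chain under $\varphi$ a.s. never leaves it.

The next lemma is a patching argument of a kind standard in gambling theory; compare Ornstein [16].

LEMMA 2.2. *For any stationary policies $\varphi_1,\varphi_2,\dots$ there is a stationary $\varphi$ with $G(\varphi)\supset\bigcup_iG(\varphi_i)$.*

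PROOF. On the union, let $i(x)$ be the least $i$ with $x\in G(\varphi_i)$, and use $\varphi_{i(x)}$ at $x$. Then $i(X_t)$ is a.s. nonincreasing, hence eventually constant. On the event that it equals $i$ from time $s$ onward, the path after time $s$ has the same law under $\varphi$ as under $\varphi_i$. Thus $A_N(c)\to0$ a.s. on each of these countably many events. $\square$

Let $Q$ be the transition kernel under uniformly random controls. A *reference measure* is a probability $m$ on $X$ with $mQ\le2m$. If $X_0$ has law $m$, then under any policy

$$\text{the law of }X_t\text{ is at most }(2|\mathcal U|)^t\,m.\tag{3}$$

In particular, an $m$-null set is a.s. never visited. We fix a reference measure and use the following terms.

- An *exhaustion* is an increasing sequence of Borel sets $F_k$, $k\ge1$, with $m(X\setminus F_k)\le2^{-k}$.
- A Borel set $B$ is *absorbing* if $P(B\mid x,u)=1$ for almost every (a.e.) $x\in B$ and all $u$. If also $m(B)>0$, then $m(\cdot\mid B)$ is a reference measure.
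- A *flow* is a finite nonnegative measure $\nu$ on $X\times\mathcal U$ that has a density $\nu(x,u)$ with respect to $m\times$ counting measure, and satisfies $\nu(\Delta h)=0$ for all bounded Borel $h$. It is *full* if its density is positive a.e.

A flow defines the stationary policy $\varphi_\nu(u\mid x)=\nu(x,u)/\sum_{u'}\nu(x,u')$, which is arbitrary where the denominator vanishes. The state marginal of $\nu$ is invariant under $\varphi_\nu$. By Lemma 2.1, every flow has $\nu(c)\ge0$.

The restriction of a flow to an absorbing set $B$ is again a flow. Indeed, no mass leaves $B$, so $\nu(\Delta1_B)=0$ shows that none enters.

The next lemma turns an inequality for flows into an inequality along trajectories. It is a controlled analogue of the classical criteria for the existence of a finite invariant measure; see Neveu [15].

LEMMA 2.3. *Let $w\ge0$ be a bounded Borel function on $X\times\mathcal U$ such that $\nu(c-w)\ge0$ for every flow $\nu$. Then there is an exhaustion $(F_k)$ such that, for every $k$ and every policy started from $m$,*

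$$\liminf_NA_N(c-w1_{F_k})\ge0\quad\text{a.s.}$$

PROOF. Fix $\eta,\gamma>0$. In $L^\infty(m\times\text{counting})$ consider the convex set

$$\mathcal K=\Big\{c-w+q+\Delta h:\ h\text{ bounded},\ 0\le q\le w,\ \int\sum_uq(x,u)\,m(dx)\le\gamma\Big\}.$$

We claim that $\mathcal K$ meets the open convex set $\{f:\operatorname{ess\,inf}f>-\eta\}$. Otherwise the Hahn–Banach theorem gives a positive linear functional $\Lambda$ with $\Lambda(1)=1$ and $\Lambda\le-\eta$ on $\mathcal K$. Since $h$ ranges over a vector space, $\Lambda(\Delta h)=0$ for all $h$.

By the Yosida–Hewitt theorem [22], $\Lambda=\nu+\Lambda_s$. Here $\nu$ has a nonnegative integrable density and $\Lambda_s$ is positive. Moreover, there are increasing sets $B_i\subset X$ with $m(B_i)\to1$ and $\Lambda_s(1_{B_i})=0$. For bounded $h\ge0$,

$$\nu(P(h1_{B_i}))\le\Lambda(P(h1_{B_i}))=\Lambda(h1_{B_i})\le\nu(h).$$

Letting $i\to\infty$ gives $\nu(Ph)\le\nu(h)$. The same inequality for $\|h\|_\infty-h$ gives equality, so $\nu$ is a flow.

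Consequently $\Lambda_s(\Delta h)=0$ for all $h$, and Lemma 2.1 gives $\Lambda_s(c)\ge0$. For large $i$ the choice $q=w(1-1_{B_i})$ is allowed in $\mathcal K$, and

$$\Lambda(c-w+q)\ge\nu(c-w)+\Lambda_s(c)\ge0.$$

This contradiction proves the claim.

Apply the claim with $\eta=1/n$ and $\gamma=2^{-n-1}/n$, obtaining $h_n$ and $q_n$. Let $F_n'=\{x:\sum_uq_n(x,u)\le1/n\}$, so that $m(X\setminus F_n')\le2^{-n-1}$. Using $q_n\le w$ outside $F_n'$, we have

$$c-w1_{F_n'}+\Delta h_n\ge-2/n\quad\text{a.e.}$$

Put $F_k=\bigcap_{n\ge k}F_n'$. For $n\ge k$ the last inequality also holds with $F_k$ in place of $F_n'$. Average it along the trajectory and let $n\to\infty$. $\square$

We now construct a policy whose accuracy improves as the state moves out through a given exhaustion.

LEMMA 2.4. *Let $(F_k)$ be an exhaustion and let $0<\delta\le1$. There are a Borel function $D:X\to[1,\infty]$, finite a.e., and a stationary policy $\varphi$ with the following properties.*

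(a) *$QD\le4D$, and $\{D\le k\}\subset F_k$ for every $k$.*

(b) *For every $k$, $\varphi(u\mid x)$ is bounded away from zero on $\{D\le k\}\times\mathcal U$.*

(c) *For every $\eta>0$ there is a $k$ such that $\limsup_NA_N(c-\delta1_{\{D\le k\}})\le\eta$, $\mathbb P_m^\varphi$-a.s.*

PROOF. Put

$$D_0=1+\sum_k1_{X\setminus F_k},\qquad D=\sum_{t\ge0}4^{-t}Q^tD_0.$$

Then $m(D)\le4$ and (a) holds. Also $PD(x,u)\le4|\mathcal U|D(x)$, so we may work on $\{D<\infty\}$.

Let $\kappa=\log(1+4|\mathcal U|)$ and $\epsilon_j=\delta2^{-j}/(2+\kappa)$ for $j\ge1$. Lemma 2.1 gives numbers $K_j\ge j$, Borel functions $h_j:X\to[0,K_j]$ and Borel selectors $f_j$ with

$$(c+\Delta h_j)(x,f_j(x))\le\epsilon_j.$$

Define

$$W_j=h_j+K_j^4+\epsilon_j\log D,\qquad W=\min_jW_j\ge0,$$

and let $j(x)$ be the least minimizing index. At $x$, with $j=j(x)$, the policy $\varphi$ chooses a uniformly random control with probability $\epsilon_j/(1+K_j)$. Otherwise it chooses $f_j(x)$.

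Comparison with $W_1$ gives

$$K_{j(x)}^4\le K_1+K_1^4+\log D(x).\tag{4}$$

Hence $j(x)$ is bounded on $\{D\le k\}$, which proves (b). Conversely, if $j(x)=i$, comparison with $W_{i+1}$ gives

$$(\epsilon_i-\epsilon_{i+1})\log D(x)\le K_{i+1}+K_{i+1}^4.$$

So $j(x)$ is large when $D(x)$ is large. For every $\eta>0$ there is therefore a $k$ with

$$\delta2^{-j(x)}\le\delta1_{\{D\le k\}}(x)+\eta.\tag{5}$$

Write $j_t=j(X_t)$ and $R_t=D(X_{t+1})/D(X_t)$, and put

$$Z_t=c(X_t,U_t)+h_{j_t}(X_{t+1})-h_{j_t}(X_t)+\epsilon_{j_t}\log(1+R_t).$$

Since $W(X_t)=W_{j_t}(X_t)$ and $W(X_{t+1})\le W_{j_t}(X_{t+1})$,

$$c(X_t,U_t)+W(X_{t+1})-W(X_t)\le Z_t.\tag{6}$$

We have $c+\Delta h_j\le1+K_j$ for every control. The choice of the randomization probability and Jensen's inequality therefore give

$$E[Z_t\mid X_0,U_0,\dots,X_t]\le(2+\kappa)\epsilon_{j_t}=\delta2^{-j_t}.$$

Furthermore, $|Z_t|\le1+K_{j_t}+\sqrt{R_t}$ and $ER_t\le4|\mathcal U|$. Since $ED(X_t)\le4(4|\mathcal U|)^t$, inequality (4) gives $EK_{j_t}^4=O(t)$. Thus $EZ_t^2=O(\sqrt t)$, and the martingale strong law applies. Summing (6) and using $W\ge0$, we obtain

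$$\limsup_N\frac1N\sum_{t<N}\big[c(X_t,U_t)-\delta2^{-j_t}\big]\le0\quad\text{a.s.}$$

Together with (5), this proves (c). $\square$

PROPOSITION 2.1. *Suppose that for some $\delta\in(0,1]$, every flow satisfies $\nu(c)\ge2\delta\nu(1)$. Then some stationary $\varphi$ has $m(G(\varphi))=1$.*

PROOF. Apply Lemma 2.3 with $w=2\delta$, and Lemma 2.4 to the resulting exhaustion. Given $\eta$, take $k$ from Lemma 2.4(c) and let $I=1_{\{D\le k\}}\le1_{F_k}$. Almost surely,

$$\limsup_N A_N(c-\delta I)\le\eta,\qquad\liminf_N A_N(c-2\delta I)\ge0.$$

Since $c=2(c-\delta I)-(c-2\delta I)$, we get $\limsup_NA_N(c)\le2\eta$. Let $\eta\downarrow0$ and use (2). $\square$

In the second special case there may be flows of arbitrarily small cost per unit mass, and no nonzero flow of cost zero. We combine such flows one at a time. Each new invariant measure dominates half of the previous one, which controls the cost during the passage between them.

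PROPOSITION 2.2. *If a full flow exists, then some stationary $\varphi$ has $m(G(\varphi))>0$.*

PROOF. *Step 1: normalized flows.* A full flow sends no mass into an absorbing set from outside. Hence complements of absorbing sets are absorbing, and these sets form a $\sigma$-field $\mathcal J$. It is the invariant $\sigma$-field of $\varphi_\nu$ for every full flow $\nu$. Multiplying a flow by a nonnegative $\mathcal J$-measurable function gives a flow, provided the total mass stays finite.

Call a flow *normalized* if its state marginal agrees with $m$ on $\mathcal J$. For a flow $\nu$, put

$$a_\nu=E_m\Big[\sum_u\nu(\cdot,u)\,\Big|\,\mathcal J\Big],\qquad b_\nu=E_m\Big[\sum_u\nu(\cdot,u)c(\cdot,u)\,\Big|\,\mathcal J\Big].$$

Dividing a full flow $\nu$ by $a_\nu$ gives a normalized full flow $\mu_0$.

If Proposition 2.1 applies to $m(\cdot\mid B)$ for some $B\in\mathcal J$ of positive measure, we are done. Otherwise, for every $\delta>0$, each such $B$ carries a flow $\nu$ with $\nu(c)<\delta\nu(1)$. The set $B'=B\cap\{b_\nu<\delta a_\nu\}$ then has positive measure. The flow $1_{B'}\nu/a_\nu$ has marginal $m(\cdot\cap B')$ on $\mathcal J$ and cost at most $\delta m(B')$.

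A maximal disjoint family of such sets $B'$ is countable and covers $X$ up to a null set. Adding the corresponding flows gives a normalized flow of cost at most $\delta$.

*Step 2: a limit flow.* By the theorem of Komlós [12], a sequence bounded in $L^1$ has a subsequence whose arithmetic means converge a.e. to an integrable function. So there are normalized flows $\nu_k$ with $\nu_k(c)\to0$ whose densities converge a.e. to a density $\nu_\infty$.

By Egorov's theorem, the convergence is uniform on increasing sets $B_i$ with $m(B_i)\to1$. For bounded $h\ge0$, Fatou's lemma gives

$$\nu_\infty(P(h1_{B_i}))\le\liminf_k\nu_k(P(h1_{B_i}))=\lim_k\nu_k(h1_{B_i})\le\nu_\infty(h).$$

As in Lemma 2.3, it follows that $\nu_\infty$ is a flow. Fatou's lemma applied to $c+\Delta h^-+\epsilon\ge0$ gives $\nu_\infty(c)\le\epsilon$ for every $\epsilon>0$. Hence $\nu_\infty(c)=0$.

Suppose $\nu_\infty\ne0$. Start $\varphi_{\nu_\infty}$ from the state marginal of $\nu_\infty$, scaled to mass one. The process is stationary, so by Birkhoff's theorem $A_N(c)$ has an a.s. limit of mean zero. By (2) the limit is zero a.s., and we are done. We may therefore assume that

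$$\nu_k(c)\to0,\qquad\nu_k(x,u)\to0\ \text{ a.e.}\tag{7}$$

*Step 3: construction of the policy.* By Lemma 2.1, choose $h_n:X\to[0,K_n]$ for $n\ge0$, with $K_n\ge1$, such that

$$e_n=c+\Delta h_n+2^{-n}\ge0.$$

Let $\rho(\varphi,\psi)$ be the integral with respect to $m$ of the total variation distance between $\varphi(\cdot\mid x)$ and $\psi(\cdot\mid x)$. By (3) and coupling, the laws of the first $N$ stages under $\mathbb P_m^\varphi$ and $\mathbb P_m^\psi$ differ in total variation by at most

$$(2|\mathcal U|)^N\rho(\varphi,\psi).\tag{8}$$

Starting from $\mu_0$, we define normalized full flows $\mu_n$, policies $\varphi_n=\varphi_{\mu_n}$, and integers $N_n$. Set $N_{-1}=1$, and suppose that $\mu_n$ is given.

By the $L^1$ mean ergodic theorem [13], the Cesàro averages of the laws of $X_s$ under $\mathbb P_m^{\varphi_n}$ converge in total variation. Their limit is the absolutely continuous invariant probability that agrees with $m$ on $\mathcal J$, namely the state marginal of $\mu_n$. Choose

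$$N_n\ge\max\{2N_{n-1},K_n^4\}$$

so that the average of these laws over $N_n\le s<2N_n$ is within $2^{-n}$ of that marginal.

Next put $\mu_{n+1}=(\mu_n+\nu_k)/2$. Since $\mu_n$ is full, (7) lets us take $k$ so large that

$$\nu_k(c)\le2^{-n},\qquad\rho(\varphi_{n+1},\varphi_n)\le\theta_n:=2^{-n}(2|\mathcal U|)^{-2N_n}.$$

By induction, $\mu_n(c)\le(n+1)2^{-n}$. The policies $\varphi_n$ converge a.e. to a stationary policy $\varphi$, and $\rho(\varphi,\varphi_n)\le2\theta_n$.

*Step 4: optimality.* Let

$$\beta_n(x)=\mathbb P_x^{\varphi_{n+1}}\Big(\sup_{N\ge1}A_N(e_n)>2^{-n/2}\Big).$$

The maximal ergodic inequality [13] states that $\mathbb P(\sup_NA_N(e)>a)\le Ee/a$ for a stationary process and $e\ge0$. Since $\mu_n\le2\mu_{n+1}$, it gives

$$\mu_n(\beta_n)\le2\mu_{n+1}(\beta_n)\le2\cdot2^{n/2}\mu_{n+1}(e_n)\le(n+4)2^{-n/2}.$$

By the choice of $N_n$ and by (8), some deterministic time $s_n\in[N_n,2N_n)$ satisfies

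$$E_m^{\varphi_{n+1}}\beta_n(X_{s_n})\le(n+4)2^{-n/2}+2\cdot2^{-n}.$$

The times $s_n$ increase. Consider the event that

$$\sum_{t=s_n}^{N-1}e_n(X_t,U_t)>2^{-n/2}(N-s_n)\quad\text{for some }N\in(s_n,s_{n+1}].$$

It depends only on the first $2N_{n+1}$ stages. By the Markov property and (8), its $\mathbb P_m^\varphi$-probability is at most $(n+4)2^{-n/2}+3\cdot2^{-n}$. These bounds are summable.

Put $n(t)=n$ for $s_n\le t<s_{n+1}$. The Borel–Cantelli lemma gives

$$\frac1N\sum_{t=s_0}^{N-1}e_{n(t)}(X_t,U_t)\to0\quad\mathbb P_m^\varphi\text{-a.s.}\tag{9}$$

The term $\Delta h_{n(t)}(X_t,U_t)$ differs from $h_{n(t)}(X_{t+1})-h_{n(t)}(X_t)$ by a martingale difference bounded by $K_{n(t)}\le t^{1/4}$. The latter increments telescope on each interval $[s_n,s_{n+1})$. As $s_n\ge2^n$, their sum up to time $N$ is $O(N^{1/4}\log N)$. Hence the averages of $\Delta h_{n(t)}(X_t,U_t)$ tend to zero a.s.

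Since $c\le e_n-\Delta h_n$, relations (9) and (2) give $A_N(c)\to0$ a.s. Thus $m(G(\varphi))=1$ in this case. $\square$

We can now prove the main theorem.

THEOREM 2.1. *Consider an MDP with a Borel state space, finitely many controls and a bounded Borel cost. Assume (U) or (C). For every probability $p$ on $X$ there is a randomized stationary policy $\varphi$ such that, for $p$-a.e. $x$,*

$$\frac1N\sum_{t<N}c(X_t,U_t)\to\lambda\quad\mathbb P_x^\varphi\text{-a.s.}$$

*In particular, $\varphi$ is optimal at $p$-a.e. $x$.*

PROOF. Keep the normalization $\lambda=0$, $|c|\le1$. The probability $m=\sum_{t\ge0}2^{-t-1}pQ^t$ is a reference measure, and $p\le2m$.

By Lemma 2.2, some stationary $\varphi^*$ maximizes $m(G(\varphi^*))$. The set $G=G(\varphi^*)$ then contains every $G(\psi)$ up to a null set. Countable positive combinations of flows are flows if their mass is finite. So there is also a flow $\nu^*$ such that $E=\{(x,u):\nu^*(x,u)>0\}$ carries every flow.

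*Step 1: random controls can reach $G$ or leave $E$.* Let $B$ be the set of states from which, under uniformly random controls, a.s. $X_t\notin G$ and $(X_t,U_t)\in E$ for all $t$. This set is absorbing and disjoint from $G$.

If $m(B)>0$, the restriction of $\nu^*$ to $B$ is a full flow for $m(\cdot\mid B)$. Proposition 2.2 then gives a $\psi$ with $m(G(\psi)\cap B)>0$, contrary to the maximality of $G$. So $m(B)=0$.

*Step 2: a function with vanishing averages.* For every $n\ge1$, Lemma 2.3 applies to $w=n1_{E^c}$ and gives an exhaustion $(F_{n,k})_k$. Put $C_k=\bigcap_nF_{n,n+k}$, so that $m(X\setminus C_k)\le2^{-k}$. Under every policy started from $m$, a.s.

$$\limsup_NA_N(1_{E^c}1_{C_k})\le1/n\quad\text{for all }n\text{ and }k.$$

Define $q=1$ on $G\times\mathcal U$, and $q=\sum_k2^{-k}1_{E^c}1_{C_k}$ elsewhere. Under every policy started from $m$,

$$A_N(q)\to0\quad\text{a.s. on the event that }G\text{ is never visited.}\tag{10}$$

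The function $q$ is positive a.e. on $E^c\cup(G\times\mathcal U)$. By Step 1,

$$r(x)=\sum_{t\ge0}2^{-t-1}E_x^Q\,q(X_t,U_t)>0\quad\text{a.e.},$$

where $E^Q$ refers to uniformly random controls. Choose decreasing $\eta_k>0$ so that the sets $F_k=\{r\ge\eta_k\}$ form an exhaustion. Let $D$ and $\varphi$ be given by Lemma 2.4 for this exhaustion, with $\delta=1$.

*Step 3: the sets $\{D\le k\}$ have frequency zero.* Fix $k$ and choose $n$ with $2^{-n}\le\eta_k/2$. If $D(x)\le k$, then $r(x)\ge\eta_k$, and so

$$E_x^Q\sum_{t<n}q(X_t,U_t)\ge\eta_k.$$

Since $QD\le4D$, we also have $\mathbb P_x^Q(\max_{t<n}D(X_t)>L)\le4^nk/L$. Choose an integer $L$ with $n4^nk/L\le\eta_k/2$.

By Lemma 2.4(b), there is an $a\in(0,1]$ with $\varphi(u\mid x)\ge a$ on $\{D\le L\}\times\mathcal U$. Comparing the two laws on paths that stay in $\{D\le L\}$ gives

$$\bar q(x):=E_x^\varphi\sum_{t<n}q(X_t,U_t)\ge a^n\eta_k/2\quad\text{whenever }D(x)\le k.$$

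The martingale strong law, applied to each residue class of times modulo $n$, gives $A_N(\bar q)-nA_N(q)\to0$ a.s. By (10), $A_N(1_{\{D\le k\}})\to0$ a.s. on the event that $G$ is never visited.

*Step 4: conclusion.* By Step 3, Lemma 2.4(c) and (2), $\mathbb P_m^\varphi$-a.s. either $G$ is visited or $A_N(c)\to0$. Replace $\varphi$ by $\varphi^*$ on $G$. This does not change the law on paths that avoid $G$. A path that enters $G$ stays there and satisfies $A_N(c)\to0$ a.s. The modified policy therefore has $m(G(\varphi))=1$. Optimality follows from bounded convergence and (2). $\square$

COROLLARY 2.1. *Consider a POMDP with finite state and control spaces and a Borel observation space. Suppose that $J_-^*$ or $J_+^*$ is constant.*

(a) *For every probability $p$ on $\mathcal P(\mathcal S)$, some randomized stationary policy is optimal at $p$-a.e. belief. In particular, one such policy is optimal at all points of any prescribed countable set.*

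(b) *Let $\hat\xi$ have full support, and let $\hat\xi_t$ be the filter started from $\hat\xi$. There is a Borel $\varphi$ such that the controller $U_t\sim\varphi(\cdot\mid\hat\xi_t)$ is optimal for every initial distribution.*

(c) *If $\mathcal Y$ is finite or countable, some randomized stationary policy, not necessarily measurable, is optimal at every belief.*

PROOF. The belief MDP (1) satisfies (C), so (a) follows from Theorem 2.1.

For (b), take $\varphi$ optimal at $\hat\xi$. The stated controller is a policy $\pi$ that does not depend on the true initial distribution. Writing $J_k^\pi(s)$ for its cost from state $s$, we have

$$\sum_s\hat\xi(s)\frac{J_k^\pi(s)}k\to\lambda,\qquad\liminf_k\frac{J_k^\pi(s)}k\ge\lambda\quad\text{for each }s.$$

All the weights are positive, so each $J_k^\pi(s)/k$ tends to $\lambda$. Linearity in the initial distribution gives (b). This is the interior point argument of [24].

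For (c), only countably many beliefs can be reached from a given one, so costs are defined without any measurability. Well-order $\mathcal P(\mathcal S)$. For each $\xi$, Theorem 2.1 gives a policy $\varphi_\xi$ with $\xi\in G(\varphi_\xi)$. At $x$, use $\varphi_\xi$ for the least $\xi$ such that $x\in G(\varphi_\xi)$. The proof of Lemma 2.2 applies, because nonincreasing sequences of indices are eventually constant and only countably many indices can occur from a given initial belief. $\square$

The theorem also covers a nonconstant optimal cost that some policy attains uniformly.

COROLLARY 2.2. *Consider an MDP with a Borel state space, finitely many controls and a bounded Borel cost. Suppose that for some policy $\pi$, both $J_k^*/k$ and $J_k^\pi/k$ converge uniformly to a function $v$. Then for every probability $p$ on $X$, some randomized stationary policy is optimal at $p$-a.e. state.*

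PROOF. From $J_{k+1}^*=TJ_k^*$ we get $v=\min_uPv(\cdot,u)$. Thus $v(X_t)$ is a submartingale under every policy. The inequality

$$J_{t+k}^\pi(x)\ge-t\|c\|_\infty+E_x^\pi J_k^*(X_t)$$

gives $v(x)\ge E_x^\pi v(X_t)$. Hence $\pi$ a.s. uses only controls with $Pv(x,u)=v(x)$.

Form a new MDP in which every other control acts as the first control with this property, and replace the cost by $c-v$. In this MDP, $v(X_t)$ is a martingale under every policy. Its optimal $k$-stage cost lies between $J_k^*-kv$ and $J_k^\pi-kv$, so (U) holds with $\lambda=0$. The policy given by Theorem 2.1 has average cost $v$ in the original MDP, $p$-a.e. $\square$

REMARK 2.1. Every finite POMDP has an optimal stationary policy at each belief that maximizes $J_+^*$, with no further assumption. Indeed, $J_+^*$ is continuous [24, Remark 2.2], and $J_+^*\le PJ_+^*(\cdot,u)$ for every $u$. The set of maximizers is therefore compact, and no control can leave it. The belief MDP restricted to this set satisfies (C).

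## 3. Examples.

The first example shows that Corollary 2.1 fails for deterministic stationary policies. It is due to Platzman [17] and is discussed in [24, Example 3.1].

EXAMPLE 3.1. A hidden state in $\{1,2\}$ never changes. At each stage the controller either guesses the state or tests it. A correct guess costs $-1$, and everything else costs $0$. A guess gives no information. A test reports the state correctly with a fixed probability in $(1/2,1)$. The optimal average cost is $-1$ at every belief.

Start a deterministic stationary policy at an interior belief. Along each path, it either tests forever or reaches an interior belief at which it repeats one guess forever. Its average cost is therefore larger than $-1$.

Now test with probability $\min\{\xi(1),\xi(2)\}$, and otherwise guess the more likely state. From an interior belief there are a.s. infinitely many tests. The belief converges to the true state, and the probability of testing tends to zero. This stationary policy is optimal. $\square$

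In the next example an optimal stationary policy cannot have an invariant probability. This is the situation handled in Steps 3 and 4 of Proposition 2.2.

EXAMPLE 3.2. A ladder has rungs $0,1,2,\dots$, each of cost $1$. At rung $n$ the controller may climb to rung $n+1$ or exit. An exit leads through $n^2$ states of cost $0$ and then back to rung $0$. For every $n\ge1$ and every initial state,

$$0\le J_k^*\le1+(n+1)(1+k/n^2).$$

Thus (U) holds with $\lambda=0$.

Under a stationary policy started at rung $0$, the successive exit rungs are independent copies of a variable $R$. If $R=\infty$ with positive probability, the average cost is $1$. If $ER^2<\infty$, it is

$$\frac{1+ER}{1+ER+ER^2}>0.$$

So every optimal stationary policy is randomized and makes rung $0$ null recurrent. The choice $\mathbb P(R=n)\propto n^{-3}$ for $n\ge1$ is optimal, since then $ER<\infty$ and $ER^2=\infty$. $\square$

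Without compactness or uniform convergence, a constant optimal cost is not enough. The following is a variant of the example of Fisher and Ross [9].

EXAMPLE 3.3. The states are $0,1,2,\dots$ and $1',2',\dots$. The cost is $1$ at state $0$ and zero elsewhere. State $0$ leads to state $1$. At $n\ge1$ the controller may continue, which leads to $n+1$ or $0$ with equal probabilities, or stop, which leads to $n'$. From $n'$ the process moves to $0$ with probability $2^{1-n}$ and otherwise stays at $n'$.

The plan of stopping at $n$ gives a mean return time to $0$ of $4-2^{1-n}$. Never stopping gives $3$. Under any policy, each excursion from $0$ follows a mixture of these plans, and state $0$ is a.s. reached. By Wald's inequality, the optimal average cost is $1/4$ at every state. A stationary policy repeats a single mixture, whose mean return time is strictly less than $4$. Hence no stationary policy is optimal. $\square$

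## 4. Concluding remarks.

For a POMDP with finitely many states and controls, a constant optimal average cost is enough for an optimal stationary policy to exist at each initial belief. The stronger conditions in the literature give more, namely a solution of an optimality equation or inequality and a deterministic policy. Example 3.1 shows that a deterministic policy cannot be obtained from constancy alone.

Our argument is an existence proof. It gives no rate of convergence and no regularity of the policy beyond measurability. We also leave three questions open:

1. Can the policy of Corollary 2.1(c) be chosen Borel measurable?
2. Does Theorem 2.1 extend to compact control spaces under continuity assumptions?
3. In a finite POMDP with nonconstant optimal cost, does the existence of an optimal policy imply that of a stationary one, without the uniformity required in Corollary 2.2?
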